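\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}{\,|\,}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Sharp variance reduction and exact consistency conditions\\ for Mondrian Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much noise a Mondrian Forest can remove beyond what one of its trees removes. Over all distributions of the features in $\R^d$, the largest possible ratio between the variance of a tree and that of the infinite forest, trained on $n$ points, is $(1+\frac{\log n}{d})^{d/2}$, up to the $d$th power of an absolute constant. Moreover, $\log n$ can be replaced in the upper bound by the logarithm of the inverse variance of the tree, so that the two variances vanish together. We deduce a necessary and sufficient condition for consistency under each individual distribution, whatever the number of trees: the lifetime must tend to infinity, and its product with the nearest neighbor distance must tend to zero in probability. In particular, the sufficient conditions of Mourtada, Ga\"iffas and Scornet for universal consistency are necessary, and fully grown Mondrian Forests are inconsistent on noisy data for \emph{every} atomless distribution of the features, in every dimension.
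\end{abstract}

\section{Introduction}
\label{sec:intro}

A Random Forest~\cite{breiman} averages many randomized trees in the hope that their errors partly cancel. The effect can be decisive, since an average of inconsistent rules may be consistent~\cite{bdl,abs}. The distribution-free theory of forests makes little use of it. One usually proves a guarantee for a single tree, and then notes that averaging does no harm.

This is how Mourtada, Ga\"iffas and Scornet~\cite{mgs17} treat the \emph{Mondrian Forest}~\cite{lrt}, an online method built on the Mondrian process~\cite{rt}. They let the lifetime $\lambda_n$ of the trees grow with the sample size, and prove universal consistency when $\lambda_n\to\infty$ and $\lambda_n^d/n\to0$. Their conditions and their risk bounds are those of one tree. We ask what is lost in this reduction. \emph{By how much can a Mondrian Forest improve on the variance of its trees? Is there a distribution, however singular, for which the forest is consistent although the trees are not?}

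For smooth positive densities, the improvement is a constant depending on the dimension. One might expect the same in general, because Mondrian cells have sides of comparable lengths. This turns out to be false. The improvement can be of order $(\log n)^{d/2}$ (Theorem~\ref{thm:sharp}, Section~\ref{sec:sharp}), and it is never larger (Theorem~\ref{thm:main}, Section~\ref{sec:upper}). Large improvements require trees whose variance is already small, so the answer to the second question is negative. In Section~\ref{sec:consistency} we obtain the exact range of consistent lifetimes for each distribution, and we treat the majority vote classifier as well.

We work with trees whose splits are drawn within the range of the data. This is the version used in the experiments of~\cite{mgs17}, and left out of its analysis (see Remark~3 there). It has no empty leaves and allows $\lambda=\infty$, the value used in~\cite{lrt}. The variance bounds carry over to trees on a fixed cube, see Remark~\ref{rem:cube}.

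\paragraph{Related work.}
The closest result is due to Cattaneo, Klusowski and Underwood~\cite[Lemma~2]{cku}. For a positive H\"older density and $\lambda^d/n\to0$, they compute the asymptotic variance of a large Mondrian Forest at an interior point. Compared with the expected number $(1+\lambda)^d$ of cells of a tree~\cite{mgs20}, their formula corresponds to a gain of $(3/(4-4\log2))^d\approx2.44^d$. Averaging also reduces the bias for smooth regression functions~\cite{mgs20}, an effect that we do not study.

For other forests, Genuer~\cite{genuer} obtains a constant gain in dimension one, and centered forests gain a power of $\log n$ under the uniform distribution~\cite{biau,klusowski}. Lin and Jeon~\cite{lj} show, under bounds on the density, that forests with label-independent splits and leaves of bounded size have variance at least of order $(\log n)^{-(d-1)}$. This leaves room for consistency when $d\geq2$, and fully grown median forests are indeed consistent for uniform features~\cite{abs}. Chetverikov, Shaikh and Wilhelm~\cite{csw} prove that deep Breiman forests with a single feature are inconsistent. These results assume that the features have a density. Ours make no assumption on their distribution.

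We use several existing ideas. A Mondrian cell has the law of a cell in a Poisson grid~\cite{mgs20}, see also~\cite{balog}. Growing a tree from one sequence of global random cuts is a standard device in explainable clustering~\cite{gpsy,ms}, and for $\lambda=\infty$ our trees are the random cut trees of~\cite{guha}. The exchange of the test point with a training point, and the decomposition into cones, go back to Stone~\cite{stone}.

\section{Setting and notation}
\label{sec:setting}

\paragraph{Considered setting.}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ in $\R^d\times\R$, with $\E Y^2<\infty$. The law $\mu$ of $X$ is arbitrary and may have atoms. We set $f(x)=\E(Y\cond X=x)$ and $\sigma^2(x)=\mathrm{Var}(Y\cond X=x)$. The $\ell^\infty$ norm is written $\|\cdot\|$. The letters $c,C$ denote positive \emph{absolute} constants, which may change from line to line.

\paragraph{Trees and forests.}
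A tree predicts $\sum_iW_i(x)Y_i$, where $(W_i(x))_{i\leq n}$ is the uniform distribution on the indices of the training points in the leaf of $x$. A forest of $K$ trees, independent given the data, predicts $\wh f_n^{(K)}(x)=\sum_iW_i^{(K)}(x)Y_i$, where $W_i^{(K)}$ is the average of their weights. For $K=\infty$, the average is the expectation over the randomization.

\paragraph{Variance.}
Since our splits do not depend on the labels,
\begin{equation}
\label{eq:risk}
\E\big(\wh f_n^{(K)}(X)-f(X)\big)^2
=\E\Big(\sum_iW_i^{(K)}(X)f(X_i)-f(X)\Big)^2+\E\sum_iW_i^{(K)}(X)^2\sigma^2(X_i).
\end{equation}
By the \emph{variance} of the forest we mean the last term for unit noise,
\[
V_K=\E\sum_{i=1}^nW_i^{(K)}(X)^2 .
\]
We have $1/n\leq V_\infty\leq V_1\leq1$ and $V_K=V_\infty+(V_1-V_\infty)/K$. Thus $V_1/V_\infty$ is the number of uncorrelated trees that would have the same variance as the infinite forest.

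\section{Mondrian trees on the range of the data}
\label{sec:trees}

\subsection{The algorithm}

Fix a lifetime $\lambda\in(0,\infty]$. The root is the region $\R^d$, created at time $0$. Given a region, consider the smallest box containing its training points. The region waits for an exponential time whose rate is the sum of the side lengths of this box (forever, if the sum is zero). If the clock rings by time $\lambda$, a coordinate is drawn proportionally to the side lengths, a threshold is drawn uniformly on that side, and the region is split in two. The two children evolve independently in the same way. The leaves form a partition of $\R^d$, and each contains a training point.

\subsection{A leave-one-out representation}
\label{sec:loo}

Fix $N\geq2$ points $x_1,\dots,x_N$, with repetitions allowed. Grow a tree on all of them except $x_i$, and let $\Lambda_i$ be the set of training indices in the leaf containing $x_i$. Put
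\[
w_{ij}=\E\frac{\one\{j\in\Lambda_i\}}{|\Lambda_i|},\qquad
v_1=\sum_i\E\frac1{|\Lambda_i|},\qquad
v_\infty=\sum_{i,j}w_{ij}^2 .
\]
For the configuration $(X_1,\dots,X_n,X)$, with $N=n+1$, exchangeability gives
\begin{equation}
\label{eq:exchange}
V_1=\E v_1/N,\qquad V_\infty=\E v_\infty/N .
\end{equation}

These quantities involve the law of each $\Lambda_i$ separately, so we may couple the $N$ trees as we please. Take a Poisson process of unit intensity on $(0,\infty)\times\{1,\dots,d\}\times\R$. Its point $(t,l,s)$ is a \emph{cut}, namely the hyperplane $\{z_l=s\}$, born at time $t$. Apply the cuts born by time $\lambda$, in order of birth, to every current leaf whose training points they separate. Along the branch of any given point, the splits then have the rates and the laws prescribed above. Hence each $\Lambda_i$ has the right law. We use this coupling from now on.

The cuts born by time $t$ form a grid. Let $A_t(x)$ be the \emph{cell} of $x$ in this grid, with $A_\infty(x)=\{x\}$. The cells at time $\lambda$ divide $\{1,\dots,N\}$ into \emph{blocks}. Let $B_i$ be the block of $i$, and $L$ the number of blocks. We call $i$ \emph{lone} if $B_i=\{i\}$. If $i$ is not lone, then $\Lambda_i=B_i\setminus\{i\}$. Otherwise $\Lambda_i$ is another block, which may be far away, but no block can be reached from many lone indices.

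\begin{lem}[Lone indices]
\label{lem:lone}
Almost surely, for each block $B$, at most $2d$ lone indices $i$ satisfy $\Lambda_i=B$. Consequently,
\begin{equation}
\label{eq:lone}
\sum_iw_{ij}\leq2d\quad\text{for all }j,\qquad\text{and}\qquad\frac{\E L}{2d+1}\leq v_1\leq2\,\E L .
\end{equation}
\end{lem}

The proof is in Appendix~\ref{ap:lone}. By exchangeability, the first bound yields, for all measurable $g\geq0$,
\begin{equation}
\label{eq:stone}
\E\sum_iW_i(X)g(X_i)\leq2d\,\E g(X).
\end{equation}
The corresponding inequality for nearest neighbors~\cite{stone} has a constant exponential in $d$.

\section{Variance reduction is at most polylogarithmic}
\label{sec:upper}

\begin{thm}
\label{thm:main}
There is an absolute constant $C$ such that, for all $d,n\geq1$, all $\lambda\in(0,\infty]$ and all distributions $\mu$ on $\R^d$,
\[
\frac{V_1}{V_\infty}\leq C^d\Big(1+\frac1d\log\frac1{V_1}\Big)^{d/2}\leq C^d\Big(1+\frac{\log n}d\Big)^{d/2}.
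\]
\end{thm}

Two consequences are immediate. First, $V_K\leq2V_\infty$ as soon as $K$ exceeds the right-hand side, whatever the distribution and the lifetime. Second, if $\mu$ is atomless and $\lambda=\infty$, then $V_1=1$. The risk of a fully grown forest is then at least $c^d\inf_x\sigma^2(x)$, for all $n$ and $K$.

Theorem~\ref{thm:main} is proved in Appendix~\ref{ap:main}. It rests on two statements about arbitrary point configurations. The first concerns fully grown trees. Given $m\geq2$ distinct points and $\lambda=\infty$, the set $\Lambda_i$ has one element $T(i)$, the \emph{target} of $i$. Write $p_{ij}=\P(T(i)=j)$.

\begin{lem}[Entropy of the target]
\label{lem:entropy}
There is an absolute constant $C_0$ such that, for any $m\geq2$ distinct points of $\R^d$,
\[
\frac1m\sum_{i,j}p_{ij}\log\frac1{p_{ij}}\leq C_0d .
\]
\end{lem}

At a typical point, the fully grown forest therefore puts most of its weight on $e^{O(d)}$ neighbors. The proof (Appendix~\ref{ap:entropy}) works backwards, by describing a point given its target.

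The second lemma covers the places where points are close together. Divide $\R^d$ into half-open cubes of side $1/\lambda$, and call a cube \emph{heavy} if it contains $x_i$ for at least two indices $i$.

\begin{lem}[Heavy cubes]
\label{lem:heavy}
If $\lambda<\infty$ and there are $G_2\geq1$ heavy cubes, then
\[
v_\infty\geq c^d\,G_2\Big(1+\frac1d\log\frac N{G_2}\Big)^{-d/2}.
\]
\end{lem}

The proof (Appendix~\ref{ap:heavy}) explains the exponent $d/2$. Take $\lambda=1$, and enlarge a random box of size $R$ by a margin $1/R$. There is room for $R^2$ such enlargements, while the number of points inside can double only $\log_2N$ times. For $R^2$ of order $\log N$, a typical enlargement thus changes the counts by a bounded factor. We show that each such box forces a contribution of at least $c^d$ to $v_\infty$, whereas its contribution to $v_1$ is at most $(CR)^d$.

\section{The bound is attained}
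\label{sec:sharp}

\begin{thm}
\label{thm:sharp}
There is an absolute constant $c>0$ such that, for all $d,n\geq1$ and $\lambda\in(0,\infty)$, some distribution $\mu$ satisfies
\[
\frac{V_1}{V_\infty}\geq c^d\Big(1+\frac{\log n}d\Big)^{d/2}.
\]
If $\lambda\geq\sqrt{\log n}$, it can be chosen on $[0,1]^d$.
\end{thm}

In the example of Appendix~\ref{ap:sharp}, the mass of $\mu$ grows geometrically in each coordinate. Almost all the points of a cell lie near its upper corner. Two trees rarely have nearby corners, so they average nearly disjoint sets of labels even when their cells overlap in most of their volume.

\begin{rem}
\label{rem:cube}
The trees analyzed in~\cite{mgs17} partition $[0,1]^d$ independently of the data and predict $0$ in empty cells. The cell of $x$ is distributed as $A_\lambda(x)\cap[0,1]^d$~\cite[Proposition~1]{mgs20}, so their weights are ours with the contribution of lone indices deleted. Since these weights need not sum to one, the analogue of $V_K$ is the risk $V_K'$ for $f\equiv1$ and $\sigma^2\equiv1$, which also charges the squared missing weight. The deleted weights have $\ell^2$ norm at most their sum, so $V_\infty\leq2V_\infty'$. Lemma~\ref{lem:lone} gives $V_1\leq V_1'\leq(2d+2)V_1$. Hence Theorem~\ref{thm:main} holds for $V'$. So does Theorem~\ref{thm:sharp} for $\lambda\geq\sqrt{\log n}$, because its proof works on an event where all atoms of $\mu$ are observed.
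\end{rem}

\section{Necessary and sufficient conditions for consistency}
\label{sec:consistency}

Fix $d$ and the law of $(X,Y)$. Let $\lambda_n\in(0,\infty]$ and $K_n\in\{1,2,\dots,\infty\}$ be arbitrary sequences, and let $\Delta_n=\min_{i\leq n}\|X-X_i\|$. With the convention $\infty\cdot0=0$, consider the conditions
\begin{equation}
\label{eq:H}
\lambda_n\to\infty\qquad\text{and}\qquad\lambda_n\Delta_n\to0\ \text{ in probability.}
\end{equation}

\begin{thm}
\label{thm:regression}
If~\eqref{eq:H} holds, then $\E(\wh f_n^{(K_n)}(X)-f(X))^2\to0$. Conversely, assume that $f(X)$ is not almost surely constant and that $\sigma^2(X)$ is bounded away from zero. Then this convergence implies~\eqref{eq:H}.
\end{thm}

The criterion does not involve $K_n$: under these assumptions, the forest is consistent exactly when one tree is.

Now let $Y\in\{0,1\}$ and $\eta(x)=\P(Y=1\cond X=x)$. As in~\cite{mgs17}, each tree votes for the majority label of its leaf, and the classifier $\wh g_n$ returns the majority of the $K_n$ votes. Ties are broken in favor of $0$. The classifier is \emph{consistent} if $\P(\wh g_n(X)\neq Y)$ tends to the Bayes error. A lower bound on the variance does not by itself make a vote fail, but Lemma~\ref{lem:entropy} is strong enough for this purpose.

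\begin{thm}
\label{thm:classification}
If~\eqref{eq:H} holds, then $\wh g_n$ is consistent. Conversely, assume that $\eta(X)\in[\eps,1-\eps]\setminus\{\frac12\}$ almost surely, for some $\eps>0$. If $\wh g_n$ is consistent, then $\lambda_n\Delta_n\to0$ in probability.
\end{thm}

\begin{cor}
\label{cor:universal}
Whatever the sequence $(K_n)$, the classifier $\wh g_n$ is consistent for all distributions on $[0,1]^d\times\{0,1\}$ if and only if $\lambda_n\to\infty$ and $\lambda_n^d/n\to0$.
\end{cor}

These three results are proved in Appendix~\ref{ap:consistency}.

\section{Conclusion and future work}

Bounding the variance of a Mondrian Forest by that of one tree can lose a factor of order $(\log n)^{d/2}$, and no more. It loses nothing as far as consistency on noisy data is concerned. In a fixed dimension, adding trees cannot replace the tuning of the lifetime.

We have not optimized the absolute constants, and the best exponential rate in $d$ for fully grown forests under the most favorable distribution remains to be found. Our results also concern predictions computed within a leaf. They do not cover the hierarchical Bayesian smoothing of~\cite{lrt}, which uses the ancestors of the leaf as well.

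\appendix
\bigskip
\begin{center}
\Large Supplementary material
\end{center}

\section{Proof of Lemma~\ref{lem:lone}: lone indices}
\label{ap:lone}

We first record two facts used throughout. Almost surely no cut passes through a point under consideration, and we ignore this null event. The first fact follows directly from the definition of the Poisson process.

\begin{fact}[Cells]
\label{fac:cells}
Let $t<\infty$. The sides of $A_t(x)$ are independent intervals. Two points $x,y$, possibly equal, share a cell with probability $e^{-t\|x-y\|_1}$. Given this event, the cell is obtained from their bounding box by moving its $2d$ faces outwards by independent exponential distances of rate $t$. A cube of side $s$ meets $(1+ts)^d$ cells on average.
\end{fact}

When $x_j\neq x_k$, let $\gamma_{jk}$ be the earliest cut separating them.

\begin{fact}[Leaves]
\label{fac:leaves}
\begin{enumerate}
\item[(i)] For $j\neq i$, we have $j\in\Lambda_i$ if and only if no cut $\gamma_{jk}$ with $k\neq i$, born by time $\lambda$, separates $x_i$ from $x_j$.
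\item[(ii)] Let $J$ be a set of indices of distinct points, and let $T$ be the target map of the configuration $(x_j)_{j\in J}$. If $i\in J$ and $\Lambda_i\cap J\neq\varnothing$, then $T(i)\in\Lambda_i$.
\end{enumerate}
\end{fact}

\begin{proof}
Two training points stay in the same leaf until the first cut that separates them. The cuts applied along the branch of $x_j$ are therefore the $\gamma_{jk}$, $k\neq i$, born by time $\lambda$. This gives (i), and the description of $\Lambda_i$ by blocks in Section~\ref{sec:loo}.

For (ii), take $j\in\Lambda_i\cap J$. By (i), $x_i$ still falls in the leaf of $x_j$ when the tree of lifetime $\lambda$ is grown on $J\setminus\{i\}$ only. The training indices in this leaf belong to $B_j\setminus\{i\}=\Lambda_i$. Growing the tree further selects one of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lone}]
Fix $j\in B$. If $i$ is lone and $\Lambda_i=B$, then $\gamma_{ji}$ is born by time $\lambda$. Classify such $i$ by the coordinate of this cut and the side of $x_j$ on which it lies. Suppose that $i\neq k$ are in the same class, with $\gamma_{jk}$ at least as close to $x_j$ as $\gamma_{ji}$. Then $\gamma_{jk}$ separates $x_i$ from $x_j$, contrary to Fact~\ref{fac:leaves}(i). Each of the $2d$ classes thus has at most one member. It follows that
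\[
\sum_i\frac{\one\{j\in\Lambda_i\}}{|\Lambda_i|}\leq\one\{|B|\geq2\}+\frac{2d}{|B|}\leq2d .
\]
In the sum $\sum_i1/|\Lambda_i|$, the indices of a block of size $b\geq2$ contribute $b/(b-1)\in[1,2]$, and a lone index contributes at most $1$. The sum is thus at most $2L$. Let $L_2$ be the number of blocks of size at least two. All lone indices but at most $2dL_2$ contribute exactly $1$. The sum is therefore at least $\max(L_2,L-2dL_2)\geq L/(2d+1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:entropy}: entropy of the target}
\label{ap:entropy}

We identify the indices with the points, which form a set $S$. Let $\xi$ be uniform on $S$ and independent of the cuts, and let $\zeta=T(\xi)$. Writing $H$ for the Shannon entropy, the quantity to bound is
\[
H(\zeta\cond\xi)=H(\xi\cond\zeta)+H(\zeta)-\log m\leq H(\xi\cond\zeta).
\]
We use Gibbs' inequality: $H(U\cond U')\leq\E\log(1/q(U\cond U'))$ whenever each $q(\cdot\cond u')$ is nonnegative with sum at most one. The choice $q(u)=3^{-k}2^{-\|u\|_1}$ gives
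\begin{equation}
\label{eq:gibbs}
H(U)\leq k\log3+\E\|U\|_1\qquad\text{for $U$ with values in }\Z^k .
\end{equation}

\paragraph{Step 1: the isolation time.}
For $x\in S$, let $\tau_x$ be the first time at which $A_t(x)\cap S=\{x\}$, and let $r_x$ be the distance from $x$ to $S\setminus\{x\}$. Isolation requires a cut between $x$ and a nearest neighbor. It is guaranteed once all $2d$ faces of the cell are within distance $r_x$ of $x$. Hence
\[
\P(\tau_xr_x\leq s)\leq ds,\qquad\P(\tau_xr_x>s)\leq2de^{-s}.
\]
Setting $\kappa_x=\lceil\log_2\tau_x\rceil$ and $k_x=-\lfloor\log_2r_x\rfloor$, we obtain
\begin{equation}
\label{eq:kappa}
\E|\kappa_x-k_x|\leq Cd .
\end{equation}

The target $y=T(x)$ lies in $A_t(x)$ for all $t<\tau_x$. Otherwise, some other point $z$ would remain in the cell of $x$ after the cut $\gamma_{xy}$. This cut would then be $\gamma_{yz}$, contradicting Fact~\ref{fac:leaves}(i).

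Let $Z_k$ be $2^{k-1}$ times the sum of the side lengths of $A_{2^{k-1}}(x)$. Since $2^{\kappa_x-1}<\tau_x$, we have $2^{\kappa_x}\|x-T(x)\|_1\leq2Z_{\kappa_x}$. Each $Z_k$ is a sum of $2d$ independent standard exponentials, so $\E e^{Z_k/2}=4^d$. With $q_k=2^{-|k-k_x|}/3$,
\[
\E\big[q_{\kappa_x}e^{Z_{\kappa_x}/2}\big]\leq\sum_{k\in\Z}q_k\,\E e^{Z_k/2}=4^d .
\]
Jensen's inequality gives $\E Z_{\kappa_x}/2\leq d\log4+\E\log(1/q_{\kappa_x})$, and~\eqref{eq:kappa} yields
\begin{equation}
\label{eq:distance}
\E\big[2^{\kappa_x}\|x-T(x)\|_1\big]\leq Cd .
\end{equation}

\paragraph{Step 2: the scale seen from the target.}
Fix $y\in S$. Assign to each $z\in S\setminus\{y\}$ a \emph{direction}, which is a signed coordinate vector $\omega$ with $\langle z-y,\omega\rangle=\|z-y\|$, chosen by a fixed rule. The \emph{scale} of $z$ is $\lfloor\log_2\|z-y\|\rfloor$. Its \emph{rank} is the position of this scale in the increasing list of the distinct scales of points with the same direction.

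Fix $\omega$ and $a\geq1$ such that some point of direction $\omega$ has rank at least $2a$. Choose points $z_1,\dots,z_a$ of direction $\omega$ with ranks $1,3,\dots,2a-1$. Put $s_b=\|z_b-y\|$ and $s_0=0$, so that $s_b\geq2s_{b-1}$. Let $\Omega_b$ be the event that the earliest cut at distance less than $s_b$ from $y$ has the form $\{z:\langle z-y,\omega\rangle=s\}$ with $s_{b-1}\leq s<s_b$. On $\Omega_b$, this cut is $\gamma_{yz_b}$, and it separates $y$ from all points of direction $\omega$ and rank at least $2a$. By Fact~\ref{fac:leaves}(i), none of these points has target $y$.

To compute probabilities, let $\theta_b$ be the birth time of the earliest cut whose distance to $y$ lies in $[s_{b-1},s_b)$. The $\theta_b$ are independent exponentials of rates $2d(s_b-s_{b-1})$. The directions of these cuts are independent, uniform among $2d$ values, and independent of the times. The minimum of independent exponentials is independent of their relative order, so the events $\{\theta_b=\min_{b'\leq b}\theta_{b'}\}$ are independent. Their probabilities are $1-s_{b-1}/s_b\geq1/2$. Thus the $\Omega_b$ are independent, each with probability at least $1/(4d)$.

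Let $r$ and $\rho$ be the rank and the scale of $\xi$ seen from $\zeta$. By Lemma~\ref{lem:lone}, each $y$ is the target of at most $2d$ points. Summing over the $2d$ directions and averaging over $y$, we get
\[
\P(r\geq2a)\leq4d^2\Big(1-\frac1{4d}\Big)^a .
\]
Hence $\E r\leq Cd^3$. Gibbs' inequality with $q(k)=1/(2k^2)$ gives $H(r)\leq\log2+2\log\E r\leq Cd$. Since $\zeta$, the direction and the rank determine $\rho$,
\begin{equation}
\label{eq:scale}
H(\rho\cond\zeta)\leq\log(2d)+H(r)\leq Cd .
\end{equation}

\paragraph{Step 3: a cube containing $\xi$.}
Write $\kappa=\kappa_\xi$, and let $Q$ be the half-open dyadic cube of side $2^{-\kappa}$ containing $\xi$. We have
\[
\kappa-k_\xi\leq\kappa+\rho\leq\log_2\big(2^\kappa\|\xi-\zeta\|\big)\leq2^\kappa\|\xi-\zeta\|_1 ,
\]
so $\E|\kappa+\rho|\leq Cd$ by~\eqref{eq:kappa} and~\eqref{eq:distance}. The vector $U=\lfloor2^\kappa\xi\rfloor-\lfloor2^\kappa\zeta\rfloor\in\Z^d$ satisfies $\|U\|_1\leq d+2^\kappa\|\xi-\zeta\|_1$, so $\E\|U\|_1\leq Cd$. The cube $Q$ is determined by $(\zeta,\rho,\kappa+\rho,U)$. From~\eqref{eq:gibbs} and~\eqref{eq:scale}, we conclude that $H(Q\cond\zeta)\leq Cd$.

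\paragraph{Step 4: finding $\xi$ in the cube.}
Let $F_x$ be the distribution function of $\tau_x$. It is continuous, so $F_x(\tau_x)$ is uniform on $[0,1]$. Points isolated by time $2^k$ occupy distinct cells. By Fact~\ref{fac:cells}, every cube $Q'$ of side $2^{-k}$ therefore satisfies $\sum_{x\in S\cap Q'}F_x(2^k)\leq2^d$. Gibbs' inequality with $q(x\cond Q')=2^{-d}F_x(2^k)$ gives
\[
H(\xi\cond Q)\leq d\log2+\E\log\frac1{F_\xi(2^\kappa)}\leq d\log2+\E\log\frac1{F_\xi(\tau_\xi)}=d\log2+1 .
\]
Altogether, $H(\xi\cond\zeta)\leq H(Q\cond\zeta)+H(\xi\cond Q)\leq Cd$. \qed

\section{Proof of Lemma~\ref{lem:heavy}: heavy cubes}
\label{ap:heavy}

By scaling, assume $\lambda=1$. A \emph{unit cube} is an integer translate of $[0,1)^d$. For a half-open cube $D$, let $kD$ be the concentric half-open cube that is $k$ times larger. Let $\#(A)$ be the number of indices $i$ with $x_i\in A$. Set
\[
R=\Big\lceil\Big(1+\frac1d\log\frac N{G_2}\Big)^{1/2}\Big\rceil,\qquad\delta=\frac1R .
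\]
Sums and minima of a vector and a scalar are taken coordinatewise.

\paragraph{Step 1: one pair of points.}
Let $i\neq j$ with $x_i,x_j$ in the same unit cube $Q$. For $u\in(0,1]^{2d}$, let $A_{ij}(u)$ be the open box obtained from their bounding box by moving the $k$th face outwards by $u_k$. Then $A_{ij}(u)\subset3Q$, and $h(u)=1/\#(A_{ij}(u))$ is nonincreasing in each coordinate. Since $\|x_i-x_j\|_1\leq d$, Fact~\ref{fac:cells} gives $w_{ij}\geq e^{-3d}\int h$, the integral being over $(0,1]^{2d}$. By monotonicity, $\int h\geq h(u)\prod_ku_k$ for every $u$. Multiplying by $h(u)$ and integrating,
\[
w_{ij}^2\geq e^{-6d}\int h(u)^2\prod_ku_k\,du .
\]
Next, let $\varphi\geq0$ be nonincreasing on $(0,1]$, and let $g$ be uniform on any real interval of length $R$. Then
\[
\E\big[\one\{g>0\}\,\varphi((g+\delta)\wedge1)\big]\leq\frac1R\int_\delta^1\varphi(u)\,du+\varphi(1)\leq3\int_0^1u\,\varphi(u)\,du .
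\]
We apply this to each coordinate in turn. If $g_1,\dots,g_{2d}$ are independent, each uniform on an interval of length $R$, we obtain
\begin{equation}
\label{eq:pair}
w_{ij}^2\geq(9e^6)^{-d}\,\E\big[\one\{g_k>0\text{ for all }k\}\,h((g+\delta)\wedge1)^2\big].
\end{equation}

\paragraph{Step 2: a random large box.}
Group the unit cubes into a grid of cubes of side $R$, and let $D$ be one of these containing a heavy cube. For $s\in(0,\infty)^{2d}$, let $D(s)$ be the open box obtained by moving the $k$th face of $D$ outwards by $s_k$, and put
\[
\Phi(s)=\max_{Q\text{ unit cube}}\#(D(s)\cap Q).
\]
This function is nondecreasing in each coordinate, and at least $2$. Draw $s=s'+t$, where $s'$ is uniform on $(0,R)^{2d}$ and the scalar $t$ is independent and uniform on $(0,R)$. Then $D(s)\subset5D$ and $D(s+\delta)\subset7D$.

For $i,j,Q$ as in Step~1, let $g_k$ be the signed outward distance from the $k$th face of the bounding box of $x_i,x_j$ to the $k$th face of $D(s)$. Given $t$, the $g_k$ are independent and uniform on intervals of length $R$. They are all positive exactly when $x_i,x_j\in D(s)$. In that case $A_{ij}((g+\delta)\wedge1)$ lies in $D(s+\delta)\cap3Q$, which contains at most $3^d\Phi(s+\delta)$ points. By~\eqref{eq:pair},
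\[
w_{ij}^2\geq(81e^6)^{-d}\,\E\frac{\one\{x_i,x_j\in D(s)\}}{\Phi(s+\delta)^2}.
\]
At least $\Phi(s)(\Phi(s)-1)\geq\Phi(s)^2/2$ ordered pairs lie in $D(s)$ and share a unit cube. Summing over pairs and using Jensen's inequality,
\[
\sum_{i:\,x_i\in5D}\ \sum_jw_{ij}^2\geq c^d\,\E\frac{\Phi(s)^2}{\Phi(s+\delta)^2}
\geq c^d\exp\Big(-2\,\E\log\frac{\Phi(s+\delta)}{\Phi(s)}\Big).
\]
Given $s'$, the function $\phi(t)=\log\Phi(s'+t)$ takes values in $[0,\log\#(7D)]$ on $[0,R+\delta]$. Therefore
\[
\frac1R\int_0^R\big(\phi(t+\delta)-\phi(t)\big)dt=\frac1R\Big(\int_R^{R+\delta}\phi-\int_0^\delta\phi\Big)\leq\frac{\log\#(7D)}{R^2},
\]
and we have shown that
\begin{equation}
\label{eq:local}
\sum_{i:\,x_i\in5D}\ \sum_jw_{ij}^2\geq c^d\,\#(7D)^{-2/R^2}.
\end{equation}

\paragraph{Step 3: summation.}
The number $M$ of cubes $D$ containing a heavy cube is at least $G_2/R^d$. A point belongs to at most $5^d$ of the cubes $5D$, and to at most $7^d$ of the cubes $7D$. Summing~\eqref{eq:local} and using the convexity of $z\mapsto z^{-2/R^2}$,
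\[
5^dv_\infty\geq c^dM\Big(\frac{7^dN}M\Big)^{-2/R^2}\geq c^d\frac{G_2}{R^d}\Big(\frac{(7R)^dN}{G_2}\Big)^{-2/R^2}\geq c^de^{-6d}\frac{G_2}{R^d}.
\]
The last step uses $\log(7R)\leq2R^2$ and $\log(N/G_2)\leq dR^2$. The lemma follows from the definition of $R$. \qed

\section{Proof of Theorem~\ref{thm:main}: the upper bound}
\label{ap:main}

For $z\in(0,1]$, put $\ell(z)=1+\frac1d\log\frac1z$ and $\psi(z)=z\,\ell(z)^{-d/2}$. The derivative $\psi'=\ell^{-d/2}+\frac12\ell^{-d/2-1}$ is positive and increasing, so $\psi$ is increasing and convex. Also,
\begin{equation}
\label{eq:psi}
\psi(b^{-d}z)\geq\big(b\sqrt{1+\log b}\,\big)^{-d}\psi(z)\qquad\text{for }b\geq1 .
\end{equation}
The theorem states that $V_\infty\geq c^d\psi(V_1)$. By~\eqref{eq:exchange} and Jensen's inequality, it is enough to prove that every configuration satisfies
\begin{equation}
\label{eq:config}
v_\infty/N\geq c^d\psi(v_1/N).
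\end{equation}
The sets $\Lambda_i$ are almost surely constant for large $\lambda$, so the case $\lambda=\infty$ follows from the finite case by dominated convergence. By scaling, assume $\lambda=1$.

Let $J$ be the set of indices that share their unit cube with no other index. The number of occupied unit cubes is $G=|J|+G_2$. Lemma~\ref{lem:lone} and Fact~\ref{fac:cells} give $v_1\leq2^{d+1}G$. Let $a=4\cdot15^d$. If $G_2>|J|/a$, then $G_2\geq c^dv_1$, and~\eqref{eq:config} follows from Lemma~\ref{lem:heavy} and~\eqref{eq:psi}.

Assume now that $G_2\leq|J|/a$, which implies $|J|\geq2$ and $|J|\geq G/2$. It suffices to show that $v_\infty\geq c^d|J|$. The points indexed by $J$ lie in distinct unit cubes, so every unit cube $Q$ satisfies
\begin{equation}
\label{eq:five}
\sum_{j\in J}\P\big(A_1(x_j)\cap Q\neq\varnothing\big)\leq\Big(\sum_{k\in\Z}e^{-(|k|-1)_+}\Big)^d\leq5^d .
\end{equation}
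In particular, the block of any given index contains at most $5^d$ indices of $J$ on average. Call a block \emph{bad} if it contains an index outside $J$, or more than $a$ indices of $J$. Call it \emph{good} otherwise. By~\eqref{eq:five} and Markov's inequality, the expected number of indices of $J$ in bad blocks is at most $5^d(G_2+|J|/a)$. The expected number of bad blocks is at most $2^dG_2+|J|/a$. By Lemma~\ref{lem:lone}, the expected number of $i\in J$ such that $\Lambda_i$ lies in a bad block is thus at most
\[
(2d+1)\,5^d\,(G_2+|J|/a)\leq|J|/2 .
\]

Let $T$ and $p_{ij}$ refer to the configuration $(x_j)_{j\in J}$, and set
\[
q_{ij}=\P\big(T(i)=j\text{ and $\Lambda_i$ lies in a good block}\big),\qquad i,j\in J .
\]
Then $q_{ij}\leq p_{ij}$ and $\sum q_{ij}\geq|J|/2$. Fact~\ref{fac:leaves}(ii) gives $w_{ij}\geq q_{ij}/a$. By Lemma~\ref{lem:entropy}, the pairs with $p_{ij}<e^{-4C_0d}$ contribute at most $|J|/4$ to $\sum p_{ij}$. There are at most $e^{4C_0d}|J|$ other pairs, and they contribute at least $|J|/4$ to $\sum q_{ij}$. The Cauchy--Schwarz inequality gives
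\[
v_\infty\geq\frac1{a^2}\sum_{i,j\in J}q_{ij}^2\geq\frac{|J|}{16\,a^2e^{4C_0d}}\geq c^d|J| ,
\]
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sharp}: an extremal distribution}
\label{ap:sharp}

Let $m=\lfloor\log_2n/(2d)\rfloor$. If $m$ is below an absolute constant, the claim follows from $V_1\geq V_\infty$. We may therefore assume that $m\geq2$ and that $\sqrt n\,e^{-\sqrt n/8}\leq1/n$.

Let $\nu(a)=2^{a-1}/(2^m-1)$ for $a\in\{1,\dots,m\}$, and $\mu=\nu^{\otimes d}$. We treat the lifetime $\lambda=m^{-1/2}$. Any other lifetime $\lambda$ is obtained by rescaling, which places the support in $[0,\sqrt m/\lambda]^d$. As $m\leq\log n$, this also gives the last assertion of the theorem.

Each atom has mass at least $2^{-md}\geq n^{-1/2}$. Let $\Omega$ be the event that every atom $x$ occurs at least $n\mu(x)/2$ times among $X_1,\dots,X_n$. By Chernoff's bound, $\P(\Omega^c)\leq\sqrt n\,e^{-\sqrt n/8}\leq1/n$.

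\paragraph{The tree.}
On $\Omega$ all atoms are present, and the expected number of blocks is $(1+(m-1)(1-e^{-\lambda}))^d\geq(\sqrt m/2)^d$. Lemma~\ref{lem:lone} gives $V_1\geq c^dm^{d/2}/n$.

\paragraph{The forest.}
On $\Omega$ we have $W_i^{(\infty)}(X)\leq\frac2nk(X,X_i)$, where
\[
k(x,y)=\E\frac{\one\{y\in A_\lambda(x)\}}{\mu(A_\lambda(x))}=\prod_{l=1}^dk_1(x_l,y_l)
\]
and $k_1$ is the same kernel for $\nu$ in dimension one. If a cell contains $a$ and $b$, its largest atom $r$ is at least $a\vee b$. A given value $r<m$ requires a cut in $(r,r+1)$, which has probability at most $\lambda$. Hence
\[
k_1(a,b)\leq\frac1{\nu(m)}+\sum_{a\vee b\leq r<m}\frac\lambda{\nu(r)}\leq2+\frac{2\lambda}{\nu(a\vee b)},
\]
and so
\[
\sum_{a,b}\nu(a)\nu(b)k_1(a,b)^2\leq8+8\lambda^2\sum_{a,b}2^{-|a-b|}\leq8+24\lambda^2m=32 .
\]
It follows that $V_\infty\leq\P(\Omega^c)+\frac4n\E k(X,X_1)^2\leq5\cdot32^d/n$. Thus $V_1/V_\infty\geq c^dm^{d/2}$, as required. \qed

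\section{Proofs of Theorems~\ref{thm:regression} and~\ref{thm:classification}: consistency}
\label{ap:consistency}

\subsection{The variance of one tree}

Let $N_n$ be the number of training points in $A_{\lambda_n}(X)$, and let $\alpha_n=\P(N_n=0)$.

\begin{lem}
\label{lem:equiv}
The following are equivalent: (a) $V_\infty\to0$; (b) $V_1\to0$; (c) $\alpha_n\to0$; (d) $\lambda_n\Delta_n\to0$ in probability.
\end{lem}

\begin{proof}
Theorem~\ref{thm:main} shows that (a) and (b) are equivalent. Given the features, the probability that $N_n=0$ lies between $(1-e^{-\lambda_n\Delta_n})^{2d}$ and $1-e^{-d\lambda_n\Delta_n}$, so (c) and (d) are equivalent. By Lemma~\ref{lem:lone}, $\alpha_n\leq\E L/N\leq(2d+1)V_1$, so (b) implies (c). Finally, $\alpha_n=\E(1-\mu(A_{\lambda_n}(X)))^n$. Under (c), this forces $n\mu(A_{\lambda_n}(X))\to\infty$ in probability, and hence $N_n\to\infty$ in probability. Then $V_1\leq2\E L/N=2\E(1+N_n)^{-1}\to0$.
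\end{proof}

\subsection{Regression}

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
Assume~\eqref{eq:H}. By convexity it is enough to treat one tree, for which we follow Stone's argument~\cite{stone}. By~\eqref{eq:stone}, the last term of~\eqref{eq:risk} is at most $MV_1+2d\,\E[\sigma^2(X)\one\{\sigma^2(X)>M\}]$ for every $M$, so it tends to zero. For any continuous $g$ with compact support, the first term is at most
\[
3(2d+1)\,\E(f(X)-g(X))^2+3\,\E\sum_iW_i(X)(g(X_i)-g(X))^2 .
\]
With probability $1-\alpha_n\to1$, the weights are carried by $A_{\lambda_n}(X)$, whose diameter tends to zero in probability. The second expectation therefore tends to zero. The first is arbitrarily small for a suitable $g$.

Conversely, assume consistency. By~\eqref{eq:risk}, $V_\infty\leq V_{K_n}\to0$. Lemma~\ref{lem:equiv} gives $\lambda_n\Delta_n\to0$ in probability and $\alpha_n\to0$. Let $g=\arctan f$ and $X_N=X$. Consistency implies that
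\[
\E\big[g(X)(f(X)-\wh f_n^{(K_n)}(X))\big]=\frac1N\,\E\sum_{i,j}\frac{\one\{j\in\Lambda_i\}}{|\Lambda_i|}\,g(X_i)(f(X_i)-f(X_j))
\]
tends to zero. The lone indices $i$ contribute $O(\sqrt{\alpha_n})$, by the Cauchy--Schwarz inequality and~\eqref{eq:stone}. In the remaining sum, the coefficient of a pair $i\neq j$ in a common block is $1/(|B_i|-1)\geq1/n$, and is symmetric in $i,j$. After symmetrization all terms are nonnegative, and their total is at least
\[
\frac12\,\E\Big[e^{-\lambda_n\|X_1-X_2\|_1}\,(g(X_1)-g(X_2))(f(X_1)-f(X_2))\Big].
\]
Since $f(X)$ is not constant, this is bounded away from zero along any subsequence on which $\lambda_n$ is bounded. Hence $\lambda_n\to\infty$.
\end{proof}

\subsection{Classification}

Given a configuration and $\delta\in(0,1]$, call $i$ \emph{remote} if $\lambda\|x_i-x_j\|>\delta$ for all $j\neq i$.

\begin{lem}
\label{lem:tight}
There is an integer $M$, depending only on $d$ and $\delta$, with the following property. For every configuration and every $\lambda\in(0,\infty]$, there are deterministic sets $S_i$ of at most $M^2$ indices such that
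\[
\sum_{i\text{ remote}}\P(\Lambda_i\not\subset S_i)\leq\delta N/20 .
\]
\end{lem}

\begin{proof}
The case $\lambda=\infty$ follows by letting $\lambda\to\infty$ along a sequence for which the sets $S_i$ do not change. So assume $\lambda=1$, and that there is a remote index. Let $J$ contain one index for each distinct point, and let $T,p_{ij}$ refer to $J$. Every remote $i$ belongs to $J$, and $T(i)\in\Lambda_i$ by Fact~\ref{fac:leaves}(ii).

Fix $R\geq1$ and $M\geq2$. Call $j$ \emph{crowded} if more than $M$ indices $k$ satisfy $\|x_k-x_j\|\leq R$. For remote $i$, let $S_i$ be the set of $k$ such that $\|x_k-x_j\|\leq R$ for some uncrowded $j\in J$ with $p_{ij}\geq1/M$. Then $|S_i|\leq M^2$. If $\Lambda_i\not\subset S_i$, one of three cases occurs for $j=T(i)$. We bound the expected number of remote $i$ in each.
\begin{enumerate}
\item $p_{ij}<1/M$. Lemma~\ref{lem:entropy} gives the bound $C_0dN/\log M$.
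\item $A_1(x_j)$ is not contained in the ball of radius $R$ around $x_j$. For a given $j$ this has probability at most $2de^{-R}$, and $j$ is the target of at most $2d$ indices. The bound is $4d^2e^{-R}N$.
\item $A_1(x_j)$ is contained in that ball, and $j$ is crowded. Take a maximal family of crowded points whose balls of radius $R$ are disjoint. It has at most $N/M$ members, and the concentric balls of radius $3R$ cover all the cells in question. These balls contain at most $(1+6R/\delta)^dN/M$ remote points, and meet at most $(1+6R)^dN/M$ cells on average. Either $x_i\in A_1(x_j)$, or $i$ is lone and $\Lambda_i=B_j$. Lemma~\ref{lem:lone} gives the bound $(2d+1)(1+6R/\delta)^dN/M$.
\end{enumerate}
It remains to choose $R$ large, and then $M$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
Let $g^*$ be the Bayes classifier. The excess error of a classifier $\wh g$ equals $\E[|2\eta(X)-1|\one\{\wh g(X)\neq g^*(X)\}]$. For one tree, it is at most $2\E|\wh f_n^{(1)}(X)-\eta(X)|$~\cite[Theorem~2.2]{dgl}, which tends to zero under~\eqref{eq:H}. The vote disagrees with $g^*$ only if at least half of the trees do. By Markov's inequality, its excess error is at most twice that of a tree.

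Conversely, suppose that $\P(\lambda_n\Delta_n>\delta)\geq\delta$ for some $\delta\in(0,1]$ and infinitely many $n$, and fix such an $n$. In Lemma~\ref{lem:tight}, at most $\delta N/2$ remote indices satisfy $\P(\Lambda_i\not\subset S_i)>1/10$. By exchangeability, with probability at least $\delta/2$ the features $(X_1,\dots,X_n,X)$ determine a set $S$ of at most $M^2$ training indices which, with conditional probability at least $9/10$, contains all the indices in the leaf of $X$.

Condition on such features. By Markov's inequality, with probability at least $4/5$, more than half of the trees use only labels from $S$. Independently of the trees, all labels in $S$ differ from $g^*(X)$ with probability at least $\eps^{M^2}$ (a similar final step is used in dimension one in~\cite{csw}). Hence
\[
\P(\wh g_n(X)\neq g^*(X))\geq\tfrac25\,\delta\,\eps^{M^2}
\]
for infinitely many $n$. Since $|2\eta(X)-1|>0$ almost surely, the excess error does not tend to zero.
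\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
On $[0,1]^d$, Lemma~\ref{lem:lone} and Fact~\ref{fac:cells} give $V_1\leq2(1+\lambda_n)^d/(n+1)$. The two conditions thus imply~\eqref{eq:H} by Lemma~\ref{lem:equiv}, and Theorem~\ref{thm:classification} applies.

For the converse, first take $\mu$ uniform and $\eta\equiv3/4$. Then $\P(\Delta_n>\frac12(2n)^{-1/d})\geq\frac12$, so Theorem~\ref{thm:classification} forces $\lambda_n^d/n\to0$. Next, suppose that $\lambda_n\leq\lambda<\infty$ along a subsequence. Take two atoms $x\neq y$ with $e^{-\lambda\|x-y\|_1}\geq9/10$, masses $2/3$ and $1/3$, and opposite deterministic labels. With probability tending to one, $x$ is observed more often than $y$. On this event each tree misclassifies $y$ with probability at least $9/10$, and the vote does so with probability at least $4/5$. As the Bayes error is zero, $\wh g_n$ is not consistent.
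\end{proof}

\end{document}
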